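# Critical Mass for Stable Interconnections in Multigroup Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multigroup connections model, two groups can keep a bridge only if the importance of their coordination reaches a threshold. We ask how many groups are needed to keep interconnections when every pair falls short of this threshold by a factor $h$. For cliques of a common size $s$, a uniform coordination matrix, a fixed decay parameter $\delta$, and large $h$, we determine this critical mass up to a constant factor, uniformly in $s$. It has three regimes. For small groups it is of order $h\exp(2\sqrt{\ln(1/\delta)\ln h})$, regardless of their size. It then decreases in inverse proportion to $s$, and finally levels off at order $h$. The lower bound also holds for nonuniform matrices. For $s\gg h$ and $\delta\le(\sqrt5-1)/2$ we find the exact leading constant.

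**Index Terms:** strategic network formation, pairwise stability, multigroup networks, critical mass, de Bruijn graphs

## I. Introduction

### A. Motivation and problem description

Mohagheghi, Ma, and Bullo [1] study individuals who belong to given groups and value contact with other groups according to a coordination matrix $F$. When links are cheap enough, each group becomes a clique. Two cliques of size $s$ build a bridge when their entry of $F$ reaches $c/y_1(s)$, where $c$ is the link cost and $y_1(s)$ measures the benefit of access to one clique. If all intergroup entries are smaller, the formation dynamics of [1], started without interconnections, ends at disjoint cliques.

A society that is already connected has different incentives, because a link to one group also leads to other groups. Its interconnections may therefore survive even though no two groups would start one. We ask:

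*If the importance of coordination is $h$ times too small to support a bridge, how many groups does it take to keep any interconnection stable?*

We call this number the critical mass. It depends on group size because links inside a group pay for themselves, and so provide free routes between the group's outside contacts.

### B. Related literature

Pairwise stability and the connections model are due to Jackson and Wolinsky [2]. They observed that a nonempty network can be stable when an isolated link is unprofitable, with a circle and a 16-player network as examples. Myopic dynamics does not reach such networks from the empty one [3], [4]. Jackson and Rogers [5] study clustered players with cheap internal links.

The closest work is [1], which treats two groups in detail and gives sufficient conditions for stability with more groups. Its Theorem III.2 describes disjoint cliques as the unique stable structure below the bridge threshold. This holds among networks reachable from the initial states allowed there. Example V.2 below shows that it does not extend to all networks.

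Graphs from the degree–diameter problem [6] have served as equilibria before. Corbo and Parkes [7] use Moore graphs in a bilateral game with linear distance costs, and Celis and Mousavifar [8] use Kautz graphs in a model with bounded reach. Our lower bound uses the counting behind the Moore bound. Our constructions are voltage lifts of de Bruijn digraphs [9], a standard device in that area, and one ingredient is a form of universal hashing [10]. The Moore bound was recently attained asymptotically for every fixed diameter [11]. Here the diameter must in general grow, and every link must be valuable to both of its ends.

To our knowledge, the order of the critical mass was not known for any group size, including the classical case $s=1$.

### C. Statement of contribution

Let $L=\ln(1/\delta)\ln h$ and $\sigma=\ln s$. For a uniform matrix, fixed $\delta$, and large $h$, we prove that the critical mass is $\Theta(he^{\Phi})$, uniformly in $s$, where

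$$
\Phi=\begin{cases}
2\sqrt L, & \sigma\le(2\sqrt2-2)\sqrt L,\\
2\sqrt{2L}-\sigma, & (2\sqrt2-2)\sqrt L\le\sigma\le\sqrt{2L},\\
2L/\sigma, & \sigma\ge\sqrt{2L}.
\end{cases}\tag{1}
$$

In particular, $O(h)$ groups suffice exactly when $s\ge h^{\Omega(1)}$.

Section III proves the lower bound for arbitrary matrices below the threshold. It also shows that three groups never suffice, and that structures with one representative per group obey the small-group lower bound whatever their size.

Section IV gives matching constructions, built from co-memberships for small groups and from bridges or edge bundles for large ones. The difficulty is that each existing link must be worth more than a new link, although the two look alike. We arrange that most pairs have two short routes, each of which fails for a small fraction of pairs. An existing link matters when one route fails, while a new link matters mainly when both do.

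Section V shows that the critical mass is asymptotic to $2h/(\delta^2(1-\delta))$ when $h\to\infty$, $s/h\to\infty$, and $\delta\le(\sqrt5-1)/2$.

### D. Preliminaries

Networks are finite simple undirected graphs. We write $d(i,l)$ for distance and set $\delta^\infty=0$. A *geodesic* is a shortest path. An *intra-connection* joins two members of one group, and an *interconnection* joins members of different groups.

Throughout, $\delta\in(0,1)$ is fixed. Asymptotic notation refers to $h\to\infty$. Implied constants depend only on $\delta$, and the estimates of Section IV are uniform in $s$.

## II. Multigroup Network Formation Model

There are $m$ groups $P_1,\dots,P_m$ of size $s\ge1$, and $n=ms$ individuals. The symmetric matrix $F$ has entries in $[0,1]$ and unit diagonal. An individual $i\in P_\alpha$ receives

$$
U_i=\sum_{\beta=1}^m F_{\alpha\beta}\sum_{l\in P_\beta\setminus\{i\}}\delta^{d(i,l)}-c\deg(i).
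$$

As in [1], we assume $0<c<\delta-\delta^2$. A network is *pairwise stable* if nobody strictly gains by deleting one of their links, and no absent link benefits one end strictly and the other weakly.

Let $y_1(s)=\delta+(s-1)\delta^2$, so that $s\delta^2\le y_1(s)\le s\delta$. We assume throughout that, for some $h>1$,

$$
F_{\alpha\beta}\le f:=\frac{c}{h\,y_1(s)}\qquad(\alpha\ne\beta).
$$

The matrix is *uniform* if equality always holds. Put $T=c/f=h\,y_1(s)$.

For an interconnection $ij$, let $\operatorname{loss}(i,j)$ be the decrease in $\sum_l\delta^{d(i,l)}$ when $ij$ is deleted. For an absent link, let $\operatorname{gain}(i,j)$ be the increase when it is added.

The *private set* $\Pi(i,j)$ consists of the individuals $l\neq i$ reachable from $i$ for which every geodesic from $i$ to $l$ starts with $ij$. These are exactly the individuals whose distance from $i$ grows when $ij$ is deleted. Hence

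$$
(1-\delta)\sum_{l\in\Pi(i,j)}\delta^{d(i,l)}\le\operatorname{loss}(i,j)\le\sum_{l\in\Pi(i,j)}\delta^{d(i,l)}.\tag{2}
$$

Different links at $i$ have disjoint private sets, and $\Pi(i,j)\cap\Pi(j,i)=\emptyset$.

**Lemma II.1 (Stability Test).**

1. In a pairwise stable network, each group is a clique and both ends of each interconnection have loss at least $T$.
2. If $F$ is uniform, these conditions imply pairwise stability provided that each absent link has an end with gain less than $T$.

*Proof.* An intra-connection is worth at least $\delta-\delta^2>c$ to each end. Once groups are cliques, an interconnection affects only distances to other groups. These carry weight at most $f$, and exactly $f$ in the uniform case. ∎

**Definition II.2 (Critical Mass).** $M(h,s)$ is the least $m$ for which the uniform model has a pairwise stable network with an interconnection, or $\infty$ if there is no such $m$.

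**Remark II.3.** Such networks exist for every $m\ge M(h,s)$. Indeed, an added isolated clique offers the others a gain of only $y_1(s)<T$.

Moreover, everyone weakly prefers any stable network to disjoint cliques. The cost of each interconnection is covered by the benefit from its private set, and an individual's private sets are disjoint.

Finally, define

$$
\varphi(\xi)=\xi+\min\Big\{\frac L\xi,\ \frac{2L}{\xi+\sigma}\Big\},\qquad \xi\ge0.
$$

The two branches are minimized at $\xi=\sqrt L$ and at $\xi=\max\{0,\sqrt{2L}-\sigma\}$, respectively. Comparing their minima gives $\min\varphi=\Phi$.

## III. Results on Uniqueness of Disjoint Cliques

The results of this section do not require $F$ to be uniform.

**Theorem III.1 (At Most Three Groups).** If $m\le3$, no pairwise stable network has an interconnection.

*Proof.* Suppose $i\in P_1$ is linked to $j\in P_2$. If $\Pi(i,j)\subseteq P_2$, then (2) gives $\operatorname{loss}(i,j)\le y_1(s)<T$. So $m=3$ and $\Pi(i,j)$ meets $P_3$. A geodesic from $i$ through $j$ never returns to $P_1$, so some link joins $P_2$ to $P_3$. By symmetry, some link joins $P_1$ to $P_3$.

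Thus $i$ reaches all of $P_3$ within three steps without $ij$. A member of $\Pi(i,j)\cap P_3$ must therefore be adjacent to $j$. By symmetry, $i$ also has a neighbor in $P_3$. Then $i$ reaches all of $P_3$ within two steps without $ij$, so $\Pi(i,j)$ misses $P_3$. This is a contradiction. ∎

**Theorem III.2 (Lower Bound).** Consider a pairwise stable network in which the largest number of interconnections held by an individual is $\Delta\ge1$. With $\xi=\ln\Delta+2\ln(2/\delta)$,

$$
m\ge\frac{\delta^4}{12}\,h\,e^{\varphi(\xi)}\ge\frac{\delta^4}{12}\,h\,e^{\Phi}.
$$

*Proof.* Let $i$ hold $\Delta$ interconnections, and set

$$
\mu=\frac2\delta\max\{\Delta,\sqrt{s\Delta}\},\qquad \rho=\frac{\ln n}{\ln\mu}.
$$

A geodesic never uses two intra-connections in a row. If it starts with an interconnection, it therefore splits into single interconnections, with at most $\Delta$ choices each, and interconnections followed by an intra-connection, with at most $s\Delta$ choices each. There are at most $2^r$ such splittings of length $r$. Hence at most $\mu^r$ geodesics of length $r$ leave $i$ through an interconnection.

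Sum (2) over the interconnections of $i$ and use $\mu\delta\ge2$:

$$
\Delta T\le\sum_{1\le r\le\rho}(\mu\delta)^r+n\delta^\rho\le3n\delta^\rho .
$$

Since $T\ge hs\delta^2$, we obtain $m\ge(\delta^2/3)\,h\Delta\,\delta^{-\rho}$.

Also $h\delta\le T\le n\delta$, so $n\ge h$ and $\delta^{-\rho}\ge\exp(L/\ln\mu)$. The claim follows from $\Delta=\delta^2e^\xi/4$ and $\ln\mu\le\max\{\xi,(\xi+\sigma)/2\}$. ∎

**Corollary III.3 (Single Representatives).** Suppose a pairwise stable network has an interconnection, and in each group a single member holds all of the group's interconnections. Then $m\ge(\delta^4/12)\,he^{2\sqrt L}$.

*Proof.* Each loss is $y_1(s)/\delta$ times the corresponding loss in the graph of representatives. All losses in that graph are thus at least $\delta h=h\,y_1(1)$. This is all that the preceding proof needs for $s=1$. ∎

## IV. Shift-Register Connectivity Structures

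We now take $F$ uniform. Both constructions use the same auxiliary digraph.

### A. The register digraph

Fix $k=1000$. Let $C$ be a finite set of *colors*, and let $\lambda:C\times C\to\{0,\dots,k-1\}$ satisfy:

- **(A1)** For each $\chi$, the function $\lambda(\cdot,\chi)$ takes each value at most $2|C|/k$ times.
- **(A2)** For $\chi_1\ne\chi_2$, at most $2|C|/k$ colors $\chi$ satisfy $\lambda(\chi_1,\chi)=\lambda(\chi_2,\chi)$.

Let $p>1$ satisfy $p\equiv1\pmod{k!}$. Every nonzero difference of values of $\lambda$ is then invertible modulo $p$.

A *letter* is a pair $e=(\chi(e),v(e))\in C\times\mathbb Z_p$, so there are $q=|C|p$ letters. We apply $\lambda$ to letters through their colors and define, in $\mathbb Z_p$,

$$
g(e,e')=\lambda(e,e')\,v(e')-\lambda(e',e)\,v(e)+1 .
$$

Note that $g(e,e)=1$ and $g(e,e')+g(e',e)=2$.

Fix $D\ge4$. The digraph $\Gamma$ has vertices $(w,b)$, where $w$ is a word of $D$ letters and $b\in\mathbb Z_p$. For every letter $e$ it has the arc

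$$
(w,b)\to\big(w_2\cdots w_De,\ b+g(w_1,w_2)\big).
$$

The two identities for $g$ rule out loops and directed 2-cycles. A *forward step* ($+$) follows an arc and writes a new last letter. A *backward step* ($-$) follows an arc in reverse and writes a new first letter.

A walk is *straight* if it has length $D$ or $D+1$ and contains $D$ consecutive steps in one direction.

Every walk of length at most $D+1$ between words with no common letter is straight. To see this, view the word as a sliding window. Erasing all original letters requires two window positions at least $D$ apart, and any reversal between them would take at least $D+2$ steps.

Below, $x$ has word $w$ and $y$ has word $z$. Put $S(w)=\sum_{r=1}^{D-1}g(w_r,w_{r+1})$. Adding the increments along a straight walk from $x$ to $y$ gives the following table. In the first row of each half, $e$ is the letter written by the first step. We call it the *middle letter*.

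| Type | Change in $b$ |
|---|---|
| $+^{D+1}$ | $S(w)+g(w_D,e)+g(e,z_1)$ |
| $+^D$ | $S(w)+g(w_D,z_1)$ |
| $-\,+^D$ | $S(w)-g(w_{D-1},w_D)+g(w_{D-1},z_1)$ |
| $+^D\,-$ | $S(w)+g(w_D,z_2)-g(z_1,z_2)$ |
| $-^{D+1}$ | $-S(z)-g(z_D,e)-g(e,w_1)$ |
| $-^D$ | $-S(z)-g(z_D,w_1)$ |
| $-^D\,+$ | $-S(z)+g(z_{D-1},z_D)-g(z_{D-1},w_1)$ |
| $+\,-^D$ | $-S(z)-g(z_D,w_2)+g(w_1,w_2)$ |

Call a color $\chi$ *regular from $x$ to $y$* if $\lambda(w_D,\chi)\ne\lambda(z_1,\chi)$. The coefficient of $v(e)$ in the first row is $\lambda(w_D,e)-\lambda(z_1,e)$. Therefore:

**(R)** If $\chi$ is regular from $x$ to $y$, exactly one walk of type $+^{D+1}$ from $x$ to $y$ has middle color $\chi$.

**Lemma IV.1 (Exclusive Routes).** Let the arc $x\to x'$ write the letter $e$. For each word $z$, let $y(z)$ be the vertex with word $z$ reached from $x'$ by $D$ forward steps. Fix the letter $z_D$ and a set $B$ of at most $k$ colors, each satisfying $\lambda(z_D,\chi)=\lambda(w_1,\chi)$. Then at least half of the words $z$ with this last letter have both of the following properties:

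1. The color $\chi(e)$ is regular from $x$ to $y(z)$.
2. Every straight walk from $x$ to $y(z)$ either has type $+^{D+1}$, or has type $-^{D+1}$ and middle color outside $B$.

*Proof.* Choose $z_1,\dots,z_{D-1}$ independently and uniformly. By (A1), each of the events

$$
\lambda(w_D,e)=\lambda(z_1,e),\qquad \lambda(w_D,z_2)=\lambda(z_1,z_2),\qquad \lambda(z_1,z_2)=\lambda(z_3,z_2)
$$

has probability at most $2/k$. Avoiding the first gives property 1.

A walk ends at $y(z)$ only if its row of the table equals the first row, which does not involve $z_2$. Outside the three events, $v(z_2)$ has an invertible coefficient in each of the last five rows. When the middle color lies in $B$, the row $-^{D+1}$ depends on the middle letter only through its color. We thus have at most $k+4$ equations to avoid, and each holds for one value of $v(z_2)$.

It remains to treat $+^D$ and $-\,+^D$. The first row minus either of these rows has the form

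$$
A+g(e,z_1)-g(e_0,z_1).
$$

For $+^D$ we have $e_0=w_D$ and $A=g(w_D,e)$. For $-\,+^D$ we have $e_0=w_{D-1}$ and $A=g(w_{D-1},w_D)+g(w_D,e)$. There are three cases.

- If $e=e_0$, the difference is $1$ or $2$, hence nonzero.
- If $\chi(e)\ne\chi(e_0)$, then by (A2) the coefficient of $v(z_1)$ is invertible except with probability $2/k$. The difference vanishes with probability at most $2/k+1/p$.
- Otherwise the difference is $A-\lambda(z_1,e)(v(e)-v(e_0))$ with $v(e)\ne v(e_0)$. It vanishes for at most one value of $\lambda(z_1,e)$, so with probability at most $2/k$ by (A1).

The total failure probability is at most $10/k+(k+6)/p<1/2$. ∎

Let $e^*=(\chi(e),-v(e))$ and $w^*=w_D^*\cdots w_1^*$. Since $g(e'^*,e^*)=g(e,e')$, the map $(w,b)\mapsto(w^*,-b-S(w))$ reverses all arcs. It also reverses the direction of regularity. The mirror image of Lemma IV.1 therefore holds, and it suffices below to bound losses for forward links.

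### B. Small groups

**Theorem IV.2 (Stable Co-memberships).** If $\sigma\le(2\sqrt2-2)\sqrt L$ and $h$ is large, then $M(h,s)=O(he^{2\sqrt L})$.

*Proof.* **Construction.** Take $C=\{0,\dots,k-1\}$ and $\lambda(\chi,\chi')=\chi$, which satisfy (A1) and (A2). Put $Q=qs$ and $\theta=\delta^{D+1}(1-\delta)$. We will choose $D$ and $p$ so that

$$
D^2/q\to0,\qquad T=(1+o(1))\,\frac{\theta Q^D}{4k}.\tag{3}
$$

Individuals are triples $(x,a,u)$ with $x\in\Gamma$, $a\in\mathbb Z_k$, and $u\in\{1,\dots,s\}^{D+1}$. Thus $n=Q^{D+1}$. A group is a clique of $s$ individuals who differ only in $u_{D+1}$. For every arc $x\to x'$ and every $u'\in\{1,\dots,s\}$, link

$$
(x,a,u)\quad\text{to}\quad(x',\ a+\chi(w_1),\ u_2\cdots u_{D+1}u').
$$

Each individual has $Q$ forward and $Q$ backward links. The forward links lead to all members of $q$ other groups.

Let $i$ lie over $x$ and $l$ over $y$. Along $D+1$ forward steps from $i$ to $l$, the change in $a$ determines the middle color, and $l$ determines the new entries of $u$. By (R), exactly one such walk exists when $\chi(w_D)\ne\chi(z_1)$. Hence $d(i,l)\le D+1$ unless

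$$
\chi(z_1)=\chi(w_D)\quad\text{and}\quad\chi(z_D)=\chi(w_1).\tag{4}
$$

In all cases $d(i,l)\le D+2$, because a first step can write a color different from $\chi(z_1)$.

**Losses.** Let $ij$ be a forward link. For each word $z$, exactly $s^D$ individuals with that word are reached from $j$ by $D$ forward steps.

Apply Lemma IV.1 with $B=C$ to every letter $z_D$ of color $\chi(w_1)$. This gives at least $q^D/(2k)$ words. Discard the at most $D^2q^{D-1}$ words that share a letter with $w$.

Let $l$ be an endpoint with a remaining word. A path of length at most $D+1$ from $i$ to $l$ projects to a straight walk in $\Gamma$, which must have type $+^{D+1}$. By uniqueness, the path starts with $ij$. So $l\in\Pi(i,j)$ and $d(i,l)=D+1$, and (2) gives

$$
\operatorname{loss}(i,j)\ge\Big(\frac1{2k}-o(1)\Big)\theta Q^D .
$$

**Gains.** We first count the endpoints of walks from a given individual. If a forward step is immediately followed by a backward step, or conversely, the choice made in the first step does not affect the endpoint. Give such a step weight $1$. Give other interconnection steps weight $Q$, and intra-connection steps weight $s$. For a given sequence of step kinds, the number of endpoints is at most the product of the weights.

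Let $X_r$ and $Y_r$ be the total weights of sequences of length $r$ that start with an interconnection and with an intra-connection, respectively. Then $X_1=2Q$, $Y_1=s$, and

$$
X_{r+1}=(Q+1)X_r+2QY_r,\qquad Y_{r+1}=s(X_r+Y_r).
$$

By induction, $X_r+2Y_r\le2(Q+3s)^r$. For $r\le D$ this bound is $(2+o(1))Q^r$. The all-forward and all-backward sequences of length $D$ have total weight $2Q^D$. All other sequences of that length therefore have $o(Q^D)$ endpoints.

Now add a link $ij$. Individuals with $d(j,l)\le D-1$ contribute $O((\delta Q)^{D-1})=o(\theta Q^D)$ to the gain of $i$.

Any other contributor has $d(j,l)=D$ and $d(i,l)=D+2$. It contributes $\theta$ and satisfies (4). The all-forward and all-backward walks from $j$ each have $Q^D/k^2$ endpoints satisfying (4). Hence

$$
\operatorname{gain}(i,j)\le\Big(\frac2{k^2}+o(1)\Big)\theta Q^D .
$$

By (3) and Lemma II.1, the network is pairwise stable.

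**Parameters.** Put

$$
K=\frac{4kT}{\delta(1-\delta)}=\Theta(hs),\qquad D=\Big\lceil\frac{\ln K}{\sqrt L}\Big\rceil .
$$

Since $\sigma=O(\sqrt L)$, we have $D\ln(1/\delta)=\sqrt L+O(1)$ and $K^{1/D}=\Theta(e^{\sqrt L})$.

Choose $p\equiv1\pmod{k!}$ nearest to $K^{1/D}/(\delta ks)$. The assumption on $\sigma$ gives $p=\Omega(e^{0.17\sqrt L})$. Thus $D^2/q\to0$ and $(\delta Q)^D=(1+o(1))K$, which is (3). Finally,

$$
m=Q^{D+1}/s=O\big(Q\,\delta^{-D}K/s\big)=O(he^{2\sqrt L}).\qquad∎
$$

### C. Large groups

**Theorem IV.3 (Stable Bridges and Edge Bundles).** If $\sigma\ge(2\sqrt2-2)\sqrt L$ and $h$ is large, then $M(h,s)=O(he^{\Phi})$.

*Proof.* **Construction.** Take $C=\mathbb Z_R$, with $R\le s/2$ even and large. Choose $\lambda$ satisfying (A1), (A2), and

- **(A3)** For all $\chi_1,\chi_2$, at least $R/(2k)$ colors $\chi$ satisfy $\lambda(\chi_1,\chi)=\lambda(\chi_2,\chi)$.

For large $R$, a uniformly random $\lambda$ has all three properties with positive probability, by Hoeffding's inequality and a union bound over $O(R^2)$ conditions.

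Put $\eta=(D+1)^2/R$ and $\theta=\delta^{2D+2}(1-\delta)$. We will choose parameters so that

$$
\eta p\to0,\qquad T=(1+o(1))\,\frac{\theta sq^D}{30k}.\tag{5}
$$

Write $s=2R\nu+2r_0+\epsilon$ with $0\le r_0<R$ and $\epsilon\in\{0,1\}$. Then $\nu\ge1$ and $s/4\le R\nu\le s/2$. Give each *string* $\omega\in C^{D+1}$ multiplicity $\nu$, and raise the multiplicity by one in either of these cases:

- $\omega_{D+1}-\omega_1\in\{2,\dots,r_0+1\}$ modulo $R$;
- $\epsilon=1$, $\omega_{D+1}-\omega_1=1$, and $\omega_1+\dots+\omega_D$ is even.

The groups are cliques indexed by the vertices of $\Gamma$. Let $\bar w$ be the sequence of colors in the word of a group. For each color $\chi$, the group has *forward members* with string $\bar w\chi$ and *backward members* with string $\chi\bar w$. The number of members of each kind is the multiplicity of the string, and they are numbered from $1$. We call $\chi$ the member's *own color*.

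The first rule adds $2r_0$ members to every group. The second adds $\epsilon$, forward or backward according to the parity of the sum of $\bar w$. So every group has exactly $s$ members.

For each arc $x\to x'$, link every forward member of $x$ to the backward member of $x'$ with the same string and number, if there is one. Every arc is carried by at least one link. A member carries the $p$ arcs along which a step in its direction writes its own color.

**Distances.** An interconnection preserves the string. An intra-connection removes one entry, the own color of the member being left, and adds one entry.

Call $l$ *fresh for $i$* if their strings share no color. Multiplicities differ by a factor of at most two. Hence at most $2\eta^rn$ individuals have $r$ or more entries among the colors of a given string. In particular, all but $2\eta n$ individuals are fresh for $i$.

A geodesic of length at most $2D+2-2r$ has at most $D+1-r$ intra-connections, so it preserves at least $r$ entries. For $r\ge1$ this gives

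$$
\#\{l:\ d(j,l)\le2D+2-2r\}\le2\eta^rn.\tag{6}
$$

Suppose $l$ is fresh for $i$ and $d(i,l)\le2D+2$. A geodesic from $i$ to $l$ then has exactly $D+1$ intra-connections, and each removes an original entry. It has at most $D+1$ interconnections, with at least one in each of the $D$ gaps between intra-connections.

No gap contains two interconnections. They would return to a member with the same direction and string, and the next intra-connection would remove the entry just added. The interconnections in consecutive gaps also have the same direction. Otherwise the entry added before the first would be removed after the second. We have shown:

**(S)** If $l$ is fresh for $i$, then $d(i,l)\ge2D+1$. A geodesic of length $2D+1$ projects to a walk of type $+^D$ or $-^D$. A geodesic of length $2D+2$ projects to such a walk with one extra step, which is carried by a link of $i$ at the start or by a link of $l$ at the end.

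Say that a forward member of $x$ *serves* $y$ if its own color is regular from $x$ to $y$. For a backward member, require regularity from $y$ to $x$. By (R), $d(i,l)\le2D+2$ if either individual serves the other's group.

If $l$ is fresh for $i$, then (A2) provides a regular color. Some member of $i$'s group then serves $l$'s group, so $d(i,l)\le2D+3$.

Put $W=\theta R\nu q^D/k$. Since $n=spq^D\le4R\nu pq^D$, condition (5) gives $\eta n\delta^{2D}=o(W)$.

**Losses.** Let $ij$ carry the arc $x\to x'$, with $i$ a forward member. For each letter $z_D$, (A3) gives at least $R/(2k)$ colors $\chi'$ with $\lambda(z_D,\chi')=\lambda(w_1,\chi')$. For each such color, apply Lemma IV.1 with $B=\{\chi'\}$. For each resulting word $z$, select the forward members of $y(z)$ with own color $\chi'$. This selects at least $R\nu q^D/(4k)$ individuals.

Let $l$ be selected and fresh for $i$. The route through $j$ gives $d(i,l)\le2D+2$. By (S) and the lemma, every geodesic from $i$ to $l$ has type $+^{D+1}$ or $-^{D+1}$.

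Both $i$ and $l$ are forward members. A geodesic of type $-^{D+1}$ would therefore end with a link of $l$ and have middle color $\chi'$, which the lemma excludes. A geodesic of type $+^{D+1}$ must start with a link of $i$. Its middle color is then the own color of $i$, which is regular, so by (R) that link is $ij$.

Thus $l\in\Pi(i,j)$ and $d(i,l)=2D+2$. It follows that

$$
\operatorname{loss}(i,j)\ge(1/4-o(1))\,W .
$$

**Gains.** Add a link $ij$. By (6), individuals with $d(j,l)\le2D$ contribute at most

$$
\sum_{r\ge1}2\eta^rn\,\delta^{2D+2-2r}=O(\eta n\delta^{2D})=o(W).
$$

Among the rest, those who fail to be fresh for $i$ or for $j$ contribute at most $4\eta n\delta^{2D+2}=o(W)$.

Every remaining contributor has $d(j,l)=2D+1$ and $d(i,l)=2D+3$, and contributes $\theta$. We count them as follows.

- The individual $i$ does not serve the group of $l$. By (A1), this leaves at most $2q^D/k$ words.
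- By (S), each word leaves at most two groups.
- The individual $l$ does not serve the group of $i$. By freshness and (A2), this leaves at most $2R/k$ own colors in each direction, hence at most $8R\nu/k$ members per group.

Therefore $\operatorname{gain}(i,j)\le(32/k+o(1))\,W$.

By (5), $T/W$ lies between $1/15-o(1)$ and $2/15+o(1)$. Since $32/k<1/15$ and $2/15<1/4$, the network is pairwise stable.

**Parameters.** Put $\xi=\max\{0,\sqrt{2L}-\sigma\}$, and let $p$ be the least integer above $e^\xi$ with $p\equiv1\pmod{k!}$. Set

$$
K=\frac{30kT}{s\delta^2(1-\delta)}=\Theta(h),\qquad D=\max\Big\{4,\Big\lceil\frac{\ln K}{\ln(\delta^2ps/2)}\Big\rceil\Big\}.
$$

Because $\xi+\sigma\ge\sqrt{2L}$, we have $D=\ln h/(\xi+\sigma)+O(1)$. In particular, $D=O(\sqrt L)$ and $(\ln K)/D\ge\sqrt{2L}-O(1)$.

Let $R$ be the largest even integer not exceeding $K^{1/D}/(\delta^2p)$. The choice of $D$ ensures $R\le s/2$. Since $\xi\le(2-\sqrt2)\sqrt L$,

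$$
\ln R\ge(2\sqrt2-2)\sqrt L-O(1),\qquad \ln p\le(2-\sqrt2)\sqrt L+O(1).
$$

As $2\sqrt2-2>2-\sqrt2$, we get $\eta p\to0$ and $(\delta^2q)^D=(1+o(1))K$. This is (5). Finally,

$$
m=pq^D=O\big(e^\xi h\,\delta^{-2D}\big)=O\Big(h\exp\Big(\xi+\frac{2L}{\xi+\sigma}\Big)\Big)=O(he^\Phi).\qquad∎
$$

### D. The critical mass

**Theorem IV.4 (Critical Mass).** There are constants $h_0$ and $K_0$, depending only on $\delta$, such that for all $h\ge h_0$ and $s\ge1$,

$$
\frac{\delta^4}{12}\,he^\Phi\le M(h,s)\le K_0\,he^\Phi .
$$

*Proof.* Combine Theorems III.2, IV.2, and IV.3. ∎

**Remark IV.5.** For $s=1$, dividing payoffs by $f$ gives the symmetric connections model of [2] with link cost $T=\delta h$. As $T\to\infty$, the least number of players that admits a nonempty pairwise stable network in that model is therefore

$$
\Theta\Big(T\exp\big(2\sqrt{\ln(1/\delta)\ln T}\big)\Big).
$$

The first transition in (1) is a jump in structure, and this holds for all networks of nearly minimal size.

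**Corollary IV.6 (Interconnections per Individual).** Let $h\to\infty$ and $\sigma/\sqrt L\to\tau<\infty$. Consider pairwise stable networks with $O(M(h,s))$ groups, in which the largest number of interconnections held by an individual is $\Delta\ge1$. Then

$$
\frac{\ln\Delta}{\sqrt L}\to\begin{cases}1,&\tau<2\sqrt2-2,\\ \max\{0,\sqrt2-\tau\},&\tau>2\sqrt2-2.\end{cases}
$$

*Proof.* Theorems III.2 and IV.4 give $\varphi(\xi)\le\Phi+O(1)$, where $\xi=\ln\Delta+O(1)$. Hence $\xi/\sqrt L$ is bounded, and each of its limit points minimizes $t+\min\{1/t,\,2/(t+\tau)\}$ over $t\ge0$. For $\tau\ne2\sqrt2-2$, the stated value is the unique minimizer. ∎

## V. Minimally Connected Cliques

When groups are very large, single bridges suffice, and the leading constant can be found for a range of $\delta$.

**Theorem V.1 (Very Large Groups).** Let $h\to\infty$ and $s/h\to\infty$. Then

$$
M(h,s)\le(1+o(1))\,\frac{2h}{\delta^2(1-\delta)} .
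$$

If $\delta\le(\sqrt5-1)/2$, equality holds.

*Proof.* **Upper bound.** For $2\le a<s$, take cliques $A_1,\dots,A_a$ and $B_1,\dots,B_a$. Join each $A_\alpha$ to each $B_\beta$ by one bridge, with all endpoints distinct. Call these endpoints *delegates*.

Delete the bridge from $i\in A_1$ to $j\in B_1$. The distances from $i$ change as follows.

- The distance to $j$ goes from $1$ to $7$.
- In $B_1$, the other delegates go from $2$ to $6$, and the nondelegates from $2$ to $7$.
- In each other $A_\alpha$, the delegate to $B_1$ goes from $3$ to $5$, and the nondelegates from $4$ to $5$.

So every loss equals

$$
\ell_a=(a-1)\big[\delta^3-\delta^5+(s-a)(\delta^4-\delta^5)\big]+\delta-\delta^7+(a-1)(\delta^2-\delta^6)+(s-a)(\delta^2-\delta^7).
$$

The same count shows that a link between nondelegates on opposite sides gives each of them a gain of

$$
G_a=(a-1)\big[\delta^3-\delta^4+(s-a)(\delta^4-\delta^5)\big]+\delta-\delta^3+(s-2)(\delta^2-\delta^3).
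$$

Comparing terms gives $\ell_a-G_a\ge s(\delta^3-\delta^6)$ and $G_{a+1}-G_a\le s(\delta^3-\delta^4)$. Hence $G_{a+1}<\ell_a$.

A link between nondelegates on the same side shortens distances only to the partner's group, so its gain is at most $y_1(s)<T$. A delegate is within distance $4$ of everyone. It can thus gain only on the at most $3s$ individuals within distance $2$ of a new partner, and $3s<T$ for large $h$.

Choose the least $a\ge2$ with $\ell_a\ge T$. We have $T\sim hs\delta^2$, and $\ell_a\sim as\delta^4(1-\delta)$ when $a=\Theta(h)$. So such an $a$ exists and satisfies $a\le(1+o(1))h/(\delta^2(1-\delta))$.

Also $a\ge3$, since $\ell_2=O(s)$. Therefore $G_a<\ell_{a-1}<T$, and the network is pairwise stable.

**Lower bound.** Consider stable networks with an interconnection and with $m=O(h)$, so that $n=O(T)$. By (2) and the disjointness of private sets, each individual holds $O(1)$ interconnections.

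Put $N=\ln h$. Call a group *heavy* if it has more than $N$ interconnections. A heavy group exists. Otherwise (2) would give $T\le s(N+1)^r+n\delta^r$ for every $r$, which fails for $r=\lfloor\sqrt N\rfloor$.

Define the *excess* of an end $(i,j)$ of an interconnection as $\operatorname{loss}(i,j)$ minus the left side of (2). An individual $l$ contributes to the excess only if its distance from $i$ grows by at least two when $ij$ is deleted.

Suppose $l\in\Pi(i,j)\cap\Pi(i',j')$ for two different interconnections with $i,i'$ in one group. Then $i\ne i'$. Also $d(i,l)=d(i',l)$, since otherwise a geodesic from one of them would start with the link $ii'$. Deleting either interconnection thus raises the corresponding distance by only one. It follows that the ends in any one group have total excess at most $n$.

Call an end *bad* if its excess exceeds $2n/N$. Fewer than half of the ends in heavy groups are bad. Since a link has only two ends, some link $ij$ has $i$ in a heavy group and has no bad end in a heavy group.

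Only $O(s)=o(T)$ individuals are within distance $2$ of $j$. All other members of $\Pi(i,j)$ are at distance at least $4$ from $i$. Hence

$$
T\le(1-\delta)\delta^4|\Pi(i,j)|+o(T).
$$

If the group of $j$ is heavy, the same bound holds for $\Pi(j,i)$. The two private sets are disjoint, so

$$
n\ge(2-o(1))\,\frac{T}{(1-\delta)\delta^4}.\tag{7}
$$

If the group of $j$ is not heavy, only $O(sN)=o(T)$ individuals are within distance $3$ of $j$. In this case

$$
T\le(1-\delta)\delta^5|\Pi(i,j)|+o(T),\qquad T\le\delta^4|\Pi(j,i)|+o(T),
$$

where the second bound uses the right side of (2). Adding the two set sizes gives (7) with $1/\delta+1-\delta$ in place of $2$. This number is at least $2$ when $\delta\le(\sqrt5-1)/2$.

Now $T\ge hs\delta^2$ and (7) give the claim. ∎

**Example V.2 (Four Groups).** Take $\delta=1/2$ and $s=3$, so that $y_1(s)=1$ and $T=h$. The construction above with $a=2$ is a ring of four triangles. It has $\ell_2=35/32$ and $G_2=19/32$.

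A delegate has three individuals at distance $3$ and two at distance $4$. A new link brings its partner to distance $1$ and everyone else at best to distance $2$. Its gain is therefore at most

$$
(\delta-\delta^2)+3(\delta^2-\delta^3)+2(\delta^2-\delta^4)=1 .
$$

Nondelegates on the same side also gain at most $1$. The ring is thus pairwise stable for $1<h\le35/32$, and Theorem III.1 gives $M(h,3)=4$ on this interval. For instance, with $c=0.2$ and $f=0.19$, both the ring and the disjoint cliques are pairwise stable.

## VI. Conclusion

The bridge threshold of [1] decides whether interconnections can start. Whether they can persist also depends on the number of groups. For equal group sizes, uniform coordination, and large $h$, that number is $\Theta(he^\Phi)$. Small groups give no saving in order over single individuals. Larger groups do, but only if their outside contacts are spread over several members.

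The constants in Theorem IV.4 are very large, and we have not tried to optimize them. The leading constant outside the range of Theorem V.1 remains open, as does the case of unequal group sizes. We have also not determined which connected initial networks lead the formation dynamics to a stable structure with interconnections.

## References

[1] S. Mohagheghi, J. Ma, and F. Bullo. Stable and efficient structures in multigroup network formation. arXiv:2001.10627, 2020.

[2] M. O. Jackson and A. Wolinsky. A strategic model of social and economic networks. *Journal of Economic Theory*, 71:44–74, 1996.

[3] A. Watts. A dynamic model of network formation. *Games and Economic Behavior*, 34:331–341, 2001.

[4] M. O. Jackson and A. Watts. The evolution of social and economic networks. *Journal of Economic Theory*, 106:265–295, 2002.

[5] M. O. Jackson and B. W. Rogers. The economics of small worlds. *Journal of the European Economic Association*, 3:617–627, 2005.

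[6] M. Miller and J. Širáň. Moore graphs and beyond: A survey of the degree/diameter problem. *Electronic Journal of Combinatorics*, Dynamic Survey DS14.

[7] J. Corbo and D. Parkes. The price of selfish behavior in bilateral network formation. In *ACM Symposium on Principles of Distributed Computing*, 2005.

[8] L. E. Celis and A. S. Mousavifar. A model for social network formation: Efficiency, stability and dynamics. arXiv:1510.09025, 2015.

[9] N. G. de Bruijn. A combinatorial problem. *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen*, 49:758–764, 1946.

[10] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18:143–154, 1979.

[11] W. Cames van Batenburg and S. Korsky. Asymptotically attaining the Moore bound. arXiv:2608.03965, 2026.
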